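# Sensor Placements that Determine a Radial Dynamical System with Latent Nodes

Claude

*Autonomous unpublished manuscript*

*Abstract*— We determine exactly which sets of observed nodes allow a generic radial network of linear dynamical systems to be reconstructed from passive measurements. The nodal dynamics have order at least two, as in the swing equations. Every node is driven by unknown colored noise, and the noise spectra satisfy no linear relation with polynomial coefficients. Reconstruction from an arbitrary frequency band is possible if and only if the observed nodes contain one of three explicit patterns, of two, three and four nodes. In that case the observed spectra determine the number of nodes, the entire tree, and all coefficients up to a common factor. This includes subtrees that carry no sensor. Any $\Delta+2$ observed nodes suffice in a tree of maximum degree $\Delta$, and this number is sharp. Two nodes known to be neighbors suffice for arbitrary positive noise spectra.

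## I. INTRODUCTION

Power grids and mechanical structures are networks that fluctuate under ambient disturbances. Passive topology learning uses these fluctuations to infer the interconnections without probing the system. Since sensors are scarce, it is important to know how many are needed and where they must be placed.

When all nodes are observed, the inverse power spectral density reveals the topology of a bi-directed linear network [2], [3]. Talukdar, Deka, Chertkov and Salapaka [1] allowed latent nodes in radial networks, provided that they are at least four hops from each other and three hops from every leaf. They left the relaxation of these conditions open. Later work treats cyclostationary inputs [4], and uses sparse plus low rank decompositions when the latent nodes are few [5]. Latent nodes in directed tree models are studied in [6], [7], and noiseless hidden leaders in consensus networks in [8]. In these approaches a latent node is found through the observed nodes around it, so the number of sensors grows with the network. Sensor placement is better understood when the topology and the excitation are known [9], [10]. Even then, the guarantee for consensus trees in [9] uses about one sensor per leaf.

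In this article we settle the placement question for the model of [1] with nodal order at least two, generic coefficients, and input spectra that are linearly independent over the polynomials. The whole system is determined as soon as the observed nodes include one of the following:

- two nodes at most two hops apart;
- three nodes whose distances from the junction of their paths are $(2,2,2)$, or $(2,1,\ell)$ with $\ell\ge2$;
- four nodes that can be joined in pairs by two disjoint paths.

Nothing is assumed about the number or position of the latent nodes. Conversely, if none of the patterns occurs, there is a node at which an extra leaf can be attached without changing the band-limited data. These are identifiability statements about exact spectra, and we give no bound on the number of samples.

Several earlier ideas enter the proofs. The argument for two neighboring sensors is related to the identification of feedback loops and networks from a joint spectrum [11], [12]. Continued fractions are a classical tool in inverse spectral problems for strings and trees [13], [14]. Here unequal damping makes the branching of such a fraction unique. Reading a span of rank one matrices from independently varying source powers is standard in blind source separation [15], and our three-node identity is a relative of the phase test in [1], [3]. We also use the classical computation of Galois groups of Morse functions [16], [17], and a transcendence degree argument of the kind used in generic rigidity [18].

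Section II gives the model and definitions. Section III extracts two ratios of transfer functions from the observed spectra. Section IV shows that these ratios determine the system, and proves the converse. Section V collects the consequences, and Section VI concludes.

## II. PRELIMINARIES

Let $\mathcal T$ be a tree on a set $\mathcal V$ of $n$ nodes, and fix $l\ge2$. We consider the radial linear dynamical system

$$\sum_{m=1}^{l}a_{m,u}\frac{d^mx_u}{dt^m}=\sum_{v\sim u}b_{uv}(x_v-x_u)+p_u,\qquad u\in\mathcal V,\tag{1}$$

with real coefficients, $a_{l,u}>0$ and $b_{uv}=b_{vu}>0$. Symmetry is only a normalization: on a tree, unequal positive gains become symmetric after each equation is multiplied by a suitable constant. The inputs $p_u$ are mutually uncorrelated and wide sense stationary, with unknown positive spectral densities $D_u(\omega)$.

Put $A_u(s)=\sum_m a_{m,u}s^m$. Let $L(s)$ be the sum of $\operatorname{diag}(A_u(s))$ and the weighted Laplacian of $\mathcal T$, and let $G=L^{-1}$. For $U\subseteq\mathcal V$, let $\chi_U$ be the principal minor of $L$ on $U$, with $\chi_\emptyset=1$ and $\chi=\chi_{\mathcal V}$. The polynomial $\chi_U$ has degree $l|U|$ and factors over the connected components of $U$. Every system in this article satisfies the following stability condition.

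**Assumption 1:** The roots of $\chi/s$, and of $\chi_U$ for $U\neq\mathcal V$, lie in the open left half plane.

For the swing equations, where $l=2$ and all inertias and dampings are positive, this holds automatically. Indeed, evaluating the quadratic form of the submatrix on a null vector gives $\alpha s^2+\beta s+\gamma=0$ with $\alpha,\beta>0$ and $\gamma\ge0$, where $\gamma>0$ if $U\ne\mathcal V$. The root of $\chi$ at zero is simple by the matrix tree theorem.

Let $\mathcal V_o\ne\emptyset$ be the set of observed nodes, and put $g_u=(G_{iu})_{i\in\mathcal V_o}$. The data are the values of the power spectral density (PSD)

$$\Phi(\omega)=\sum_{u\in\mathcal V}D_u(\omega)\,g_u(\iota\omega)g_u(\iota\omega)^*\tag{2}$$

on an interval $\Omega\subseteq(0,\infty)$ of positive length. (The mode at zero lets the states drift together, so formally $\omega^2\Phi$ is the PSD of their derivatives.)

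*Definition 1:* (Path, Median) We write $[u,v]$ for the set of nodes on the path from $u$ to $v$, and $d(u,v)$ for its length. The median of three nodes is the unique node common to their three connecting paths.

*Definition 2:* (Generic System) A system is generic if its $(l+1)n-1$ coefficients are algebraically independent over $\mathbb Q$. This excludes a set of Lebesgue measure zero.

*Definition 3:* (Diverse Inputs) The inputs are diverse if the only real polynomials $q_u$ with $\sum_uq_u(\omega)D_u(\omega)=0$ almost everywhere on $\Omega$ are $q_u=0$.

*Definition 4:* (Equivalent Systems) Two systems $\mathcal S,\mathcal S'$ with the same observed set are equivalent if $\Phi=\Phi'$ almost everywhere on $\Omega$. They are identical up to scale if there is an isomorphism of their trees that fixes every observed node and multiplies all coefficients by one constant. Primes always refer to $\mathcal S'$.

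*Definition 5:* (Resolving Placement) The set $\mathcal V_o$ is resolving in $\mathcal T$ if it contains distinct nodes forming one of these patterns:

- **(P1)** $i,j$ with $d(i,j)\le2$;
- **(P2)** $i,j,k$ whose distances from their median are $(2,2,2)$, or $(2,1,\ell)$ with $\ell\ge2$;
- **(P3)** $i,j,k,q$ with $[i,k]\cap[j,q]=\emptyset$.

The degree of a rational function is the degree of its numerator minus that of its denominator. We call a nonzero function in $\mathbb R(s)$ *minimum phase* if all its finite zeros and poles lie in the open left half plane.

Let $\mathbb K=\mathbb C(s)$, with conjugation given by complex conjugation on the imaginary axis. Its fixed field $\mathbb K_0\cong\mathbb R(\omega)$ consists of the *real-valued* functions. A real-valued function in $\mathbb R(s)$ is even. Hence:

**(E)** A real-valued function in $\mathbb R(s)$ with no pole in the closed right half plane is a polynomial. If it is minimum phase, it is constant.

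We regard $\mathbb K$ as a plane over $\mathbb K_0$. Three distinct points are collinear if a ratio of their differences is real-valued, and four are concyclic if their cross ratio is real-valued. Put $\Pi(\rho)=(\rho,1)^T(\bar\rho,1)$. As in the ordinary complex plane, the matrices $\Pi(\rho)$ of three distinct points are linearly independent, and those of four distinct points are dependent exactly when the points are concyclic.

## III. LEARNING RESPONSE RATIOS USING THE PSD

For observed nodes $i\ne j$, define the *response ratio* of a node $u$ by $\rho_u=G_{iu}/G_{ju}$. The aim of this section is to show that equivalent systems with a resolving placement have two response ratios in common. Genericity is not needed for this.

*Lemma 3.1:* Every system has the following properties.

1) Let $\beta_{uv}$ be the product of the weights on $[u,v]$. Then
$$G_{uv}=\beta_{uv}\,\chi_{\mathcal V\setminus[u,v]}/\chi.\tag{3}$$
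This function has degree $-l(d(u,v)+1)$ and leading coefficient $\beta_{uv}/\prod_{w\in[u,v]}a_{l,w}$. The ratio of any two entries of $G$ is minimum phase and equals $1$ at $s=0$.

2) If $v\in[u,w]$, then $G_{uw}G_{vv}=G_{uv}G_{vw}$.

3) For $v\ne w$, the function $\kappa_{vw}=G_{vw}^2/(G_{vv}G_{ww})$ satisfies
$$1-\kappa_{vw}=\frac{\chi\,\chi_{\mathcal V\setminus\{v,w\}}}{\chi_{\mathcal V\setminus v}\,\chi_{\mathcal V\setminus w}},\tag{4}$$
which is $s$ times a minimum phase function.

4) The ratio $\rho_u$ depends only on the node of $[i,j]$ nearest to $u$. If $v$ precedes $w$ on $[i,j]$, then $\rho_w=\kappa_{vw}\rho_v$ and $\deg\rho_v>\deg\rho_w$. Moreover, $\rho_v-\rho_w$ is $s$ times a minimum phase function.

5) Among the points $\rho_u$, $u\in[i,j]$, no three are collinear and no four are concyclic.

*Proof:* 1) Formula (3) is the cofactor expansion, in which only one path from $u$ to $v$ occurs. The adjugate of the Laplacian $L(0)$ has equal nonzero entries, which gives the value at zero. The remaining claims follow from (3) and Assumption 1.

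2) After substituting (3), both sides are products over the same edges and components.

3) Use Jacobi's identity $G_{vv}G_{ww}-G_{vw}^2=\chi_{\mathcal V\setminus\{v,w\}}/\chi$.

4) This follows from 1)–3), since $\deg\rho_u=l(d(u,j)-d(u,i))$.

5) Number the chosen nodes in path order. By 4), the functions
$$\frac{\rho_1-\rho_2}{\rho_2-\rho_3}\qquad\text{and}\qquad\frac{(\rho_1-\rho_3)(\rho_2-\rho_4)}{(\rho_1-\rho_2)(\rho_3-\rho_4)}$$
are minimum phase and have positive degree. By (E) they are not real-valued. ∎

A *form* is a map $x\mapsto x^*Qx$, where $Q$ is a Hermitian matrix over $\mathbb K$ indexed by some of the observed nodes. We restrict $g_u$ and $\Phi$ to these nodes without further notation. The form is *null* if it vanishes at every $g_u$.

By (2), $\operatorname{tr}(Q\Phi)=\sum_uD_u\,g_u^*Qg_u$. With diverse inputs, a form is therefore null exactly when $\operatorname{tr}(Q\Phi)=0$ almost everywhere on $\Omega$. Thus *equivalent systems with diverse inputs have the same null forms*. By Lemma 3.1, the null forms on $\{i,j\}$ have dimension $\max\{0,3-d(i,j)\}$ over $\mathbb K_0$. So for such systems

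$$\min\{d(i,j),3\}=\min\{d'(i,j),3\}.\tag{5}$$

The next lemma compares two systems whose response ratios lie on one circle.

*Lemma 3.2:* Let $v,w\in[i,j]$ and $v',w'\in[i,j]'$ satisfy
$$\deg\rho_v=\deg\rho'_{v'}>\deg\rho_w=\deg\rho'_{w'}.$$
Suppose the four corresponding matrices $\Pi(\cdot)$ are linearly dependent, as happens when a nonzero form vanishes at all four points. Then $\rho_v=\rho'_{v'}$ or $\rho_w=\rho'_{w'}$.

*Proof:* Otherwise the four points are distinct, and their cross ratio
$$C=\frac{(\rho_v-\rho'_{w'})(\rho'_{v'}-\rho_w)}{(\rho_v-\rho_w)(\rho'_{v'}-\rho'_{w'})}$$
is real-valued. Each factor of the numerator vanishes at zero and has no pole in the closed right half plane. The denominator is $s^2$ times a minimum phase function. By (E), $C$ is a polynomial. The degree condition gives $C(\infty)=1$, so $C=1$. But the numerator of $C-1$ is $(\rho_v-\rho'_{v'})(\rho'_{w'}-\rho_w)\neq0$. ∎

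Now take a node $h$ and a set of observed nodes, no two of which lie in the same component of $\mathcal T-h$. For each such node $t$, we call $[h,t]$ a *leg* and write $\ell_t$ for its length. Introduce the coordinates $\xi_t=x_t/G_{th}$. By Lemma 3.1, in these coordinates $g_h=\mathbf 1$ and

$$g_u\ \parallel\ \mathbf e_t+\tau_u\mathbf 1,\qquad \tau_u=\frac{\kappa_{hu}}{1-\kappa_{hu}},\qquad u\in[h,t]\setminus h.\tag{6}$$

Here $\mathbf e_t$ is a unit vector and $\parallel$ denotes proportionality over $\mathbb K$. A node off the legs has the same direction as the nearest node on them. For the pair formed by $t$ and any other node of the set, $1+1/\tau_u=\rho_u/\rho_h$.

*Lemma 3.3:* Let $i,j,k$ be distinct observed nodes with median $h$.

1) The form $Q_h(x)=\operatorname{Im}\big[(\xi_i-\xi_k)\overline{(\xi_j-\xi_k)}\big]$ is null.

2) Suppose $i,j,k$ are pairwise at least three hops apart in $\mathcal S$, and $\mathcal S,\mathcal S'$ are equivalent with diverse inputs. Then $g'_{h'}\parallel g_h$ on $\{i,j,k\}$, where $h'$ is the median in $\mathcal S'$.

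*Proof:* 1) The form vanishes exactly when $\xi_i,\xi_j,\xi_k$ lie on a line. By (6), every $g_u$ has two equal coordinates.

2) Put $\nu_t=G_{th}/G'_{th'}$. The form $Q'_{h'}$ is null for $\mathcal S'$, and hence for $\mathcal S$. Evaluating it at $g_u$, $u\in[h,i]$, shows that $\nu_i\rho_u/\rho_h$, $\nu_j$ and $\nu_k$ lie on a line. If $\ell_i\ge2$ and $\nu_j\ne\nu_k$, then three of the $\rho_u$ are collinear, contrary to Lemma 3.1. So $\ell_i\ge2$ implies $\nu_j=\nu_k$. At least two legs have length at least two, and therefore $\nu_i=\nu_j=\nu_k$. ∎

We say that $\mathcal S$ and $\mathcal S'$ *share two ratios* if there are observed nodes $i\neq j$, distinct nodes $v,w\in[i,j]$, and nodes $v',w'\in[i,j]'$ such that

$$\rho_v=\rho'_{v'},\qquad\rho_w=\rho'_{w'}.\tag{7}$$

Comparing degrees shows that $v',w'$ are distinct and occur in the same order as $v,w$. In particular, the relation is symmetric in the two systems.

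*Theorem 3.1:* Equivalent systems $\mathcal S,\mathcal S'$ share two ratios in each of the following cases.

1) Two observed nodes are neighbors in both systems. The inputs are arbitrary.
2) The placement is resolving in $\mathcal S$, and both systems have diverse inputs.

*Proof:* 1) Let $i,j$ be the neighbors. By Lemma 3.1, their PSD is
$$\lambda_i\Pi(\rho_i)+\lambda_j\Pi(\rho_j)=\lambda'_i\Pi(\rho'_i)+\lambda'_j\Pi(\rho'_j),$$
where the four weights are positive functions of $\omega$. The four matrices are dependent at infinitely many frequencies, and hence over $\mathbb K_0$. Lemma 3.2 gives $\rho_i=\rho_i'$ or $\rho_j=\rho_j'$. If only one of these held, the display would be a nontrivial relation among the matrices of three distinct points. So both hold.

2) We treat the patterns in turn.

*Pattern (P1).* By (5), $d'(i,j)=d(i,j)$. Distance one is covered by 1). At distance two there is a nonzero null form on $\{i,j\}$. It vanishes at the three ratios of each system, and ratios at corresponding positions have equal degrees. Applying Lemma 3.2 to each pair of positions shows that the ratios differ at no more than one position. This gives (7).

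*Pattern (P2).* Let $h$ be the median. On a leg $[h,t]$ of length two, let $\delta_t\ne0$ be the difference of its two values $\tau_u$. We choose $\gamma\in\mathbb K^3$ such that $\sum_t\gamma_t=0$, $\gamma_i\ne0$, and $\operatorname{Re}(\gamma_t\tau_u)$ is the same for all $u\in[h,t]\setminus h$.

For lengths $(2,1,\ell)$, take $\gamma=(\iota/\delta_i,-\iota/\delta_i,0)$. For lengths $(2,2,2)$, the three elements $\iota/\delta_t$ are dependent over $\mathbb K_0$. Take the terms of a nontrivial relation as the $\gamma_t$, and relabel so that $\gamma_i\ne0$.

There is a Hermitian $3\times3$ matrix $Q$ with $Q\mathbf 1=\gamma$ and $Q_{tt}=-2\operatorname{Re}(\gamma_t\tau_u)$. Indeed, the real parts of the three off-diagonal entries can produce any real row sums, and their imaginary parts can produce any imaginary row sums with total zero. We have $\mathbf 1^*Q\mathbf 1=0$ and
$$(\mathbf e_t+\tau\mathbf 1)^*Q(\mathbf e_t+\tau\mathbf 1)=Q_{tt}+2\operatorname{Re}(\gamma_t\tau).$$
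So $Q$ defines a null form in the coordinates $\xi$, and this form is nonzero on the plane spanned by $\mathbf e_i$ and $\mathbf 1$.

The plane has coordinates $(x_i,x_j)$. It contains $g_u$ for $u\in[h,i]$ and, by Lemma 3.3, $g'_u$ for $u\in[h',i]'$. The corresponding ratios therefore lie on one circle, and Lemma 3.1 gives $\ell_i'\le2$. From $\rho'_{h'}=\rho_h$ we get $\ell'_i-\ell'_j=\ell_i-\ell_j\in\{0,1\}$, and (5) gives $\ell'_i+\ell'_j\ge3$. Hence $\ell_i'=2$. Each system thus has three ratios on the circle, with matching degrees, and we conclude as for (P1).

*Pattern (P3).* We may assume that (P1) does not occur. Let $v$ be the median of $i,j,k$, and $w$ the median of $i,j,q$. Both lie on $[i,j]$. They are distinct because $v\in[i,k]$ and $w\in[j,q]$. Lemma 3.3, applied to the two triples, gives (7). ∎

## IV. EXACT RECOVERY OF RADIAL LINEAR DYNAMICAL SYSTEMS

We first show that one diagonal entry of $G$ determines a generic system, and then that two response ratios determine such an entry. The last two subsections locate the remaining sensors and treat placements that are not resolving.

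### A. Recovery of the Tree from One Driving Point Function

For a connected set $U$ and $v\in U$, put $Z_{U,v}=\chi_U/\chi_{U\setminus v}$. In particular, $Z_v:=Z_{\mathcal V,v}=1/G_{vv}$. The Schur complement formula gives

$$Z_{U,v}=L_{vv}-\sum_B\frac{b_{vc}^2}{Z_{B,c}},\tag{8}$$

where $B$ runs over the components of $U\setminus v$, and $c$ is the neighbor of $v$ in $B$. Write $[f]_{-1}$ for the coefficient of $s^{-1}$ in the expansion of $f$ at infinity. Each term of the sum in (8) is $O(s^{-l})$. Since $l\ge2$, every system satisfies

$$[Z_v]_{-1}=0.\tag{9}$$

Let $\mathcal R_U$ be the set of nonzero roots of $\chi_U$. Let $F_u$ be the algebraic closure in $\mathbb C$ of the field generated by all coefficients except $a_{1,u}$.

*Lemma 4.1:* In a generic system, the following hold for every nonempty connected set $U$.

1) The roots of $\chi_U$ are simple, and a root $r\in\mathcal R_U$ belongs to $F_u$ if and only if $u\notin U$. Consequently, distinct connected sets have coprime polynomials.

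2) For $v\in U$, the Galois group of $\chi_U$ over $F_v(a_{1,v})$ is the full symmetric group of $\mathcal R_U$.

*Proof:* 1) We use induction on $|U|$. Fix $v\in U$. The polynomials $\chi_B$ in (8) are pairwise coprime, and each is coprime to $\chi_{B\setminus c}$. Thus the fraction $\chi_U/\chi_{U\setminus v}$ is in lowest terms. Write
$$Z_{U,v}(s)/s=a_{1,v}+f(s),\qquad f(s)=a_{2,v}s+\psi(s),$$
where $\psi$ involves neither $a_{1,v}$ nor $a_{2,v}$. Then $\mathcal R_U$ is the set of solutions of $f(s)=-a_{1,v}$, with the same multiplicities. Since $f\in F_v(s)$ and $a_{1,v}$ is transcendental over $F_v$, these solutions are simple and lie outside $F_v$. If $u\notin U$, then $\chi_U$ has coefficients in $F_u$, so its roots lie in $F_u$.

2) Extend the derivation $\partial=\partial/\partial a_{2,v}$ to $F_v$. Let $r$ be a finite zero of $f_s=df/ds$, so that $r\in F_v$. Applying $\partial$ gives
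$$1+f_{ss}(r)\,\partial r=0,\qquad \partial\big(f(r)\big)=r.$$
Hence these critical points are nondegenerate and have distinct critical values. Also $f(\infty)=\infty$. The monodromy group of $f$ is transitive and is generated by the loops around the finite critical values, each of which acts as a transposition. It is therefore the full symmetric group [16, §4.4].

The monodromy group is the Galois group of the equation $f(s)=y$ over $\mathbb C(y)$ [17], and that group embeds in the Galois group over $F_v(y)$. Substituting the transcendental $-a_{1,v}$ for $y$ proves the claim. ∎

*Lemma 4.2:* In a generic system, the residues of $Z_{U,v}$ at a set of finite poles add up to zero if and only if that set is a union of sets $\mathcal R_B$ from (8).

*Proof:* The poles of $b_{vc}^2/Z_{B,c}$ are the elements of $\mathcal R_B$. This function is $O(s^{-2})$, so its residues add up to zero.

Conversely, suppose a set with residue sum zero contains $r\in\mathcal R_B$ and omits $\tilde r\in\mathcal R_B$. By Lemma 4.1, an automorphism over $F_c(a_{1,c})$ exchanges $r$ and $\tilde r$ and fixes the other roots of $\chi_B$. It exchanges the two residues, and it fixes the residues of the other branches, which lie in $F_c$. So the two residues are equal. Applying all permutations shows that all residues on $\mathcal R_B$ are equal. Their sum is zero, so they vanish, which is impossible at simple poles. ∎

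This yields the following recursive procedure.

---

**Algorithm 1** Peeling a Driving Point Function

**Input:** A rational function $Z$
**Output:** A rooted tree with coefficients

1. Create a root $v$. Let $A_v$ be the polynomial part of $Z$ without its constant term.
2. Partition the finite poles of $Z$ into minimal nonempty sets with residue sum zero.
3. For each set, let $Y$ be minus the sum of its partial fractions, and put $b=Y(0)$.
4. For each such $Y$, run the algorithm on $b^2/Y$ and join the resulting root to $v$ by an edge of weight $b$.

---

*Lemma 4.3:* For a generic system and a constant $\lambda\ne0$, Algorithm 1 with input $\lambda Z_v$ returns $\mathcal T$ rooted at $v$, with all coefficients multiplied by $\lambda$. The ratios of the coefficients are algebraic over the field generated by the zeros and poles of $Z_v$.

*Proof:* All steps commute with scaling, so take $\lambda=1$. By Lemma 4.2, the functions $Y$ are the terms $b_{vc}^2/Z_{B,c}$ of (8). Each set $B$ met in the recursion is joined to the rest of $\mathcal T$ by the single edge $vc$. Thus the submatrix of $L(0)$ on $B$ maps $\mathbf 1$ to $b_{vc}\mathbf e_c$. This gives $Z_{B,c}(0)=b_{vc}$ and $Y(0)=b_{vc}$, and the first claim follows by induction.

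For the second claim, apply the algorithm to $Z_v/a_{l,v}$, which is determined by its zeros and poles. The algorithm uses only field operations and extraction of roots of polynomials. ∎

### B. Recovery from Two Response Ratios

*Theorem 4.1:* Let $\mathcal S$ be generic, and let $\mathcal S'$ share two ratios with it at the observed pair $i,j$. Then $n'\ge n$. If $n'=n$, there is an isomorphism of the trees that fixes $i$ and $j$ and multiplies all coefficients by one constant.

*Proof:* Let $v$ precede $w$ in (7). Write $\chi_{\mathcal V\setminus v}=PR$, where $P$ belongs to the component containing $w$. Likewise write $\chi_{\mathcal V\setminus w}=\tilde P\tilde R$, where $\tilde P$ belongs to the component containing $v$. Let $W$ be the component of $\mathcal T-\{v,w\}$ lying between $v$ and $w$, which is empty if they are neighbors. Put $M=\chi_W$ and $N=\chi_{W\setminus[v,w]}$. By (3) and (4), the function $\kappa=\rho_w/\rho_v$ satisfies

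$$\kappa=\frac{\beta_{vw}^2N^2R\tilde R}{P\tilde P},\qquad 1-\kappa=\frac{\chi M}{P\tilde P}.\tag{10}$$

By Lemma 4.1, the seven polynomials here are square-free and pairwise coprime. Below, $\doteq$ means equality up to a nonzero constant factor.

*Step 1: the size of $\mathcal S'$.* The zeros and poles of $Z_v=\chi/(PR)$ are among the zeros and poles of $\kappa$ and $1-\kappa$. Since $\kappa=\kappa'$, they are algebraic over the field generated by the ratios of the coefficients of $\mathcal S'$. By Lemma 4.3, so are the ratios of the coefficients of $\mathcal S$. Comparing transcendence degrees gives
$$(l+1)n-2\le(l+1)n'-2,$$
so $n'\ge n$.

Assume from now on that $n'=n$. Then the ratios of the coefficients of $\mathcal S'$ generate a field of the largest possible transcendence degree. After multiplying $\mathcal S'$ by a suitable positive constant, we may therefore assume that it is generic too.

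In a generic system, (3) shows that the roots of $P$ are zeros of $\rho_v$. The roots of $\tilde P$ are not, since $\rho_v\in F_v(s)$. Thus $\rho_v$ separates the poles of $\kappa$ into those from $P$ and those from $\tilde P$. The simple zeros of $\kappa$ are the roots of $R\tilde R$. Applying these observations to both systems gives

$$P'\doteq P,\qquad\tilde P'\doteq\tilde P,\qquad R'\tilde R'\doteq R\tilde R,\qquad\chi'M'\doteq\chi M.\tag{11}$$

It remains to separate the factors in the last two products.

*Step 2: $\chi'\doteq\chi$.* Let $I$ be the set of nonzero roots common to $\chi$ and $\chi'$. Since $\deg M\le l(n-2)$, (11) gives
$$|I|\ge ln-1-l(n-2)=2l-1\ge l+1.$$
Write $\pi_I=\prod_{r\in I}(s-r)$. All roots of $M,P,R,\tilde R$ lie in $F_v$. Therefore $Z'_{v'}\doteq\pi_IH$ for some $H\in F_v(s)$ of degree $l-|I|$. By (9), $[\pi_IH]_{-1}=0$.

Suppose there is a root $r\in\mathcal R_{\mathcal V}\setminus I$. By Lemma 4.1, $[\pi_JH]_{-1}=0$ for every $J\subset I\cup\{r\}$ with $|J|=|I|$. Up to constants, these $\pi_J$ form a Lagrange basis of the polynomials of degree at most $|I|$. Hence $[s^{|I|-l-1}H]_{-1}=0$. This is impossible, because $s^{|I|-l-1}H$ has degree exactly $-1$. So $I=\mathcal R_{\mathcal V}$ and $\chi'\doteq\chi$.

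*Step 3: $R'\doteq R$.* Both polynomials have degree $l(n-1)-\deg P$. Let
$$\sigma=1+c_1s^{-1}+c_2s^{-2}+\cdots$$
be the multiple of $R/R'$ with $\sigma(\infty)=1$. Its zeros and poles are roots of $R\tilde R$, so its coefficients lie in $F_v\cap F_w$. By (11) and Step 2,
$$Z'_{v'}\doteq\sigma Z_v,\qquad Z'_{w'}\doteq\sigma^{-1}Z_w.$$
Since $Z_v-a_{1,v}s\in F_v(s)$, equation (9) at $v'$ gives $a_{1,v}c_2\in F_v$. Thus $c_2=0$. The same argument at $w'$ gives $c_1^2-c_2=0$, so $c_1=0$.

Let $I_+$ and $I_-$ be the sets of zeros and poles of $\sigma$. They consist of roots of $R$ and of $\tilde R$, respectively, and $c_1=0$ says that

$$\sum_{r\in I_+}r=\sum_{r\in I_-}r.\tag{12}$$

The product $R\tilde R$ is a product of polynomials $\chi_B$ over pairwise disjoint connected sets $B$. Suppose $I_+$ or $I_-$ contained some but not all of one set $\mathcal R_B$. A transposition from Lemma 4.1 would then change exactly one side of (12), which is impossible. So $I_+$ and $I_-$ are unions of sets $\mathcal R_B$.

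The sum of the roots of $\chi_B$ is $-\sum_{u\in B}a_{l-1,u}/a_{l,u}$. Equation (12) therefore equates two such sums over disjoint sets of nodes. By genericity both sets are empty, and $\sigma=1$.

*Step 4: the isomorphism.* We now have $Z'_{v'}\doteq Z_v$. Lemma 4.3, applied to both systems, identifies their trees and their coefficients up to scale, with $v'$ corresponding to $v$. Let $i',j'$ be the resulting positions of the two sensors of $\mathcal S'$. Then
$$G_{iv}/G_{jv}=G_{i'v}/G_{j'v}.$$
On each side the two paths have no common edge. Comparing the exponents of the edge weights in the leading coefficients gives $i'=i$ and $j'=j$. ∎

### C. Location of the Remaining Observed Nodes

We can now prove the main recovery result.

*Theorem 4.2:* Let $\mathcal S$ be a generic system with diverse inputs and a resolving placement. Let $\mathcal S'$ be any equivalent system with diverse inputs. Then $n'\ge n$. If $n'=n$, or if $\mathcal S'$ is generic, the two systems are identical up to scale.

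*Proof:* Theorems 3.1 and 4.1 give $n'\ge n$. If $\mathcal S'$ is generic, Theorem 4.1 with the roles exchanged gives $n\ge n'$. So assume $n'=n$. By Theorem 4.1, we may regard both systems as having the same tree, the same $G$, and the same positions for $i$ and $j$.

Suppose another sensor is at $k$ in $\mathcal S$ and at $k'$ in $\mathcal S'$. Exchanging the systems if necessary, assume that $k$ is at least as close to $[i,j]$ as $k'$ is. Let $h$ be the median of $i,j,k$. Exchanging $i$ and $j$ if necessary, assume that $h\ne i$.

The form $Q_h$ is null for both systems. It therefore vanishes at $(G_{ii},G_{ji},G_{ki})$ and at $(G_{ii},G_{ji},G_{k'i})$. These two vectors have the same coordinates $\xi_i$ and $\xi_j$, and
$$\xi_i-\xi_j=(1-\kappa_{ih})\,G_{ii}/G_{ih}.$$
This difference has positive degree and is $s$ times a minimum phase function. Both third coordinates lie on the line through $\xi_i$ and $\xi_j$, so
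$$f=\frac{(G_{k'i}-G_{ki})/G_{kh}}{\xi_i-\xi_j}$$
is real-valued.

The numerator of $f$ vanishes at zero and has no pole in the closed right half plane. It is bounded at infinity, because $d(k,i)$ and $d(k',i)$ are at least $d(k,h)$. By (E), $f$ is a polynomial that vanishes at infinity, so $f=0$. Hence $G_{k'i}=G_{ki}$, and comparing leading coefficients gives $k'=k$. ∎

For neighboring sensors, diversity is not needed.

*Theorem 4.3:* Let $\mathcal V_o=\{i,j\}$, and let $\mathcal S,\mathcal S'$ be equivalent systems in both of which $i$ and $j$ are neighbors. If $\mathcal S$ is generic, the conclusions of Theorem 4.2 hold for arbitrary positive input spectra.

*Proof:* Combine part 1) of Theorem 3.1 with Theorem 4.1, using the latter in both directions when $\mathcal S'$ is generic. ∎

### D. Placements that Are Not Resolving

*Theorem 4.4:* Consider a tree with generic coefficients and a placement that is not resolving. There are a node $h$ and a finite set $E$ of frequencies with the following property. Suppose $\Omega$ is compact and disjoint from $E$, and the input spectra are continuous and diverse on $\Omega$. Then there is an equivalent generic system with diverse inputs whose tree is $\mathcal T$ with an additional latent leaf at $h$.

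*Proof:* *Step 1: the node $h$.* We find $h$ such that no two observed nodes lie in the same component of $\mathcal T-h$, and one of the following holds:

- (a) all legs but at most one have length at least three;
- (b) exactly two legs have length two, and all others have length at least three.

If $|\mathcal V_o|\le2$, take $h\in\mathcal V_o$. Then (a) holds because (P1) fails.

Otherwise, since (P3) fails, any two paths joining distinct observed nodes intersect. Pairwise intersecting subtrees of a tree have a common node, which we take as $h$. It is the median of every observed triple. If two legs have length at most two, the failure of (P1) leaves only the lengths $(2,1)$ and $(2,2)$. The failure of (P1) and (P2) excludes the first case, and excludes a third short leg in the second.

*Step 2: the span of the data.* Use the coordinates $\xi$ at $h$, and let $\mathcal W$ be the $\mathbb K_0$-span of the matrices $g_ug_u^*$. Let $\mathcal W_h$ be the space of all matrices
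$$\sum_{t\in\mathcal V_o\setminus h}\lambda_t\mathbf e_t\mathbf e_t^T+\mathbf 1y^T+\bar y\mathbf 1^T,\qquad\lambda_t\in\mathbb K_0,\quad y\in\mathbb K^{\mathcal V_o}.$$
By (6), $\mathcal W\subseteq\mathcal W_h$. We claim that equality holds.

Let $\mathcal Y$ be the $\mathbb K_0$-space of vectors $y$ with $\mathbf 1y^T+\bar y\mathbf 1^T\in\mathcal W$. It contains $\mathbb K\mathbf 1$. By (6), it also contains $(\tau_u-\tau_w)\mathbf e_t$ for $u,w\in[h,t]\setminus h$.

On a leg of length at least three, three values $\tau_u$ cannot be collinear. Together with $\infty$ they are Möbius images of four response ratios, and these are not concyclic by Lemma 3.1. So $\mathcal Y$ contains $\mathbb K\mathbf e_t$ for every such leg. In case (a) it follows that $\mathcal Y=\mathbb K^{\mathcal V_o}$.

In case (b), consider a short leg $h-u-t$. Let $U$ be the component of $\mathcal T-\{h,t\}$ containing $u$, and let $C$ be the component of $\mathcal T-u$ containing $t$. Formula (10) and the identity $\chi_{U\cup C}=\chi_U\chi_C-b_{ut}^2\chi_{U\setminus u}\chi_{C\setminus t}$ give
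$$\delta_t=\tau_u-\tau_t=b_{hu}^2\,G_{hh}\,\chi_{U\setminus u}/\chi_U.$$
Let $i,j$ be the ends of the two short legs. The ratio $\delta_i/\delta_j$ is minimum phase, and it is nonconstant by Lemma 4.1. By (E), $\delta_i$ and $\delta_j$ span $\mathbb K$ over $\mathbb K_0$. Since $\mathcal Y$ contains $\delta_i\mathbf e_i$, $\delta_j\mathbf e_j$ and $\mathbb K(\mathbf e_i+\mathbf e_j)$, we again have $\mathcal Y=\mathbb K^{\mathcal V_o}$.

In both cases, (6) now gives $\mathbf e_t\mathbf e_t^T\in\mathcal W$ for $t\neq h$. This proves the claim. Choose $U_0\subseteq\mathcal V$ such that the matrices $g_ug_u^*$, $u\in U_0$, form a basis of $\mathcal W_h$. Their values form a basis of the corresponding real space at all positive frequencies outside a finite set $E$.

*Step 3: the new leaf.* Choose a polynomial $A$ of degree $l$ with $A(0)=0$, and a number $b>0$, such that $A+b$ has all its roots in the open left half plane. Attach a leaf $z$ to $h$, with $A_z=\epsilon A$ and $b_{hz}=\epsilon b$. We can choose $A$, $b$ and arbitrarily small $\epsilon>0$ so that the new system is generic.

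Assumption 1 holds for small $\epsilon$. For $U\subsetneq\mathcal V$, the polynomials $\chi'_U$ and $\chi'_{U\cup z}/\epsilon$ converge to $\chi_U$ and $(A+b)\chi_U$ without loss of degree. Likewise $\chi'/(\epsilon s)\to(A+b)\chi/s$. The remaining minor is $\chi+\epsilon b\chi_{\mathcal V\setminus h}$. Its root near zero is negative, because $\chi/s$ and $\chi_{\mathcal V\setminus h}$ are positive at zero.

By (3), the new leaf does not change the direction of $g_h$. Hence every matrix $g'_ug_u'^*$ lies in $\mathcal W_h$. As $\epsilon\to0$, we have $g'_u\to g_u$ uniformly on $\Omega$ for $u\in\mathcal V$, and $g'_z=g'_h\,b/(A+b)$ stays bounded. So the matrices $g'_ug_u'^*$, $u\in U_0$, are still a basis throughout $\Omega$.

*Step 4: the new inputs.* Choose a positive continuous function $\phi$ outside the $\mathbb R(\omega)$-span of the $D_u$. One of the functions $e^{m\omega}$, $0\le m\le n$, will do. Put $D_z'=\epsilon\phi$, and $D'_u=D_u$ for $u\in\mathcal V\setminus U_0$.

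The equation $\Phi'=\Phi$ then determines $D'_u$ for $u\in U_0$. These functions converge uniformly to $D_u$, so they are positive for small $\epsilon$. Finally, the family $(D'_u)$ is obtained from $(D_u)$ and $\phi$ by a block triangular linear map over $\mathbb R(\omega)$. Its block on $U_0$ is a change of basis of $\mathcal W_h$, so the map is invertible. The new inputs are therefore diverse. ∎

## V. RESULTS

Theorems 4.2 and 4.4 combine into the announced characterization.

*Corollary 5.1:* Among generic systems with diverse inputs, of any size, a placement determines the topology from every frequency band if and only if it is resolving. In that case it also determines all coefficients up to a common factor.

*Corollary 5.2:* In a tree of maximum degree $\Delta\ge2$, every set of at least $\Delta+2$ nodes is resolving. This is false for $\Delta+1$ nodes.

*Proof:* By Step 1 of Theorem 4.4, a set that is not resolving has at most one node in each component of $\mathcal T-h$, and possibly contains $h$. For sharpness, join $\Delta$ paths of length three at a common end, and observe the center and the tips. ∎

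Under the hypotheses of [1], each leaf and its neighbor are observed, so (P1) holds many times over. For a 39 bus radial swing model with generic coefficients, Theorem 4.3 shows that two neighboring buses determine the other 37 and all 116 coefficients up to scale. Observing only the leaves is resolving whenever the tree has two branching nodes, by (P3).

*Remark 1:* (Diversity) Any positive spectra become diverse after an arbitrarily small relative change. For fixed $D$ and $0<\epsilon<1$, the functions $D(\omega)(1+\epsilon\cos\theta\omega)$, $\theta>0$, are independent over $\mathbb R(\omega)$. So one can choose $\theta$ node by node, avoiding finitely many values each time.

If both systems have at most $\bar n$ nodes, the forms used for Theorem 4.2 can be chosen with numerators and denominators of degree bounded in terms of $l\bar n$. It is then enough to exclude polynomial relations of bounded degree. Autoregressive spectra with pairwise coprime denominators of sufficiently high order satisfy this weaker condition. White inputs are not diverse, but they are covered by Theorem 4.3.

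*Remark 2:* (Measurement Noise) Suppose (P3) holds for four nodes that are pairwise at least three hops apart. The proof of Theorem 4.2 then uses only the forms $Q_h$, whose matrices have zero diagonal. The conclusion therefore persists when each sensor adds noise of unknown spectrum, uncorrelated with the inputs and with the other sensors' noise.

*Remark 3:* (Role of the Hypotheses) Neither $l\ge2$ nor genericity can be dropped. Suppose $A_u=\mu_u\zeta$ for all $u$, where $\zeta=s$ (first order dynamics) or $\zeta=s^2+\gamma s$ (uniform damping). Eliminating two latent leaves at one node adds the term $\sum_{r=1}^2b_r\mu_r\zeta/(\mu_r\zeta+b_r)$ to its equation. When $b_1/\mu_1\ne b_2/\mu_2$, a latent chain of two nodes produces the same term, since these are the classical Foster and Cauer forms of one RC admittance.

The condition on $\mathcal S'$ in Theorem 4.2 is also needed. A latent leaf can always be replaced by two identical leaves with halved coefficients, which gives a larger, nongeneric system with the same data.

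## VI. CONCLUSION

For generic radial systems of nodal order at least two with diverse inputs, we have characterized the sensor placements that permit exact recovery from passive data. Two, three or four sensors in one of three patterns determine the entire system, regardless of its size and of the arrangement of its latent nodes. Every other placement leaves a node at which the topology can be changed without affecting the spectra on suitable frequency bands.

The passage from the PSD to the driving point function is proved here as a uniqueness statement, and it is not an efficient estimator. We expect the required record length to grow quickly with the distance from the sensors. Quantifying that growth, and finding the corresponding characterization for networks with cycles, remain open.
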